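\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}

\title{An Inverse Square-Root Law for the Stability of\\ Multidimensional EIP-1559 with a Transaction Pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blockchains are moving from one base fee to a separate base fee for each resource, and transactions that cannot pay the current fees wait in a pool. We determine how this pool limits the speed at which fees can safely adjust. Our model is non-atomic, with stationary demand, finitely many transaction types with regular valuation densities, non-strategic users, and tips that clear congested blocks.

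Suppose that the pool may hold up to $M$ blocks' worth of arrivals at each valuation. If every transaction uses a single resource, a step-size independent of $M$ keeps EIP-1559 stable for all such pools. In every other market, the critical step-size is $\Theta(M^{-1/2})$, with constants that depend on the market. Below this order, fees converge from every initial state under every eviction policy. At small step-sizes above it, and for suitable distributions of user patience, arbitrarily small shocks can grow into full blocks. The limit extends beyond EIP-1559. If each type's resource bundle is a linear combination of the others, then every deterministic posted-price rule that offsets small bursts of load within $T$ blocks is unstable for some pool with $M=O(T^2)$. Charging each block its own updated fee gives up posted prices, and is stable for every step-size and every $M$.
\end{abstract}

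\section{Introduction}\label{sec:intro}

Under EIP-1559 \cite{eip}, a blockchain posts a base fee before each block, raises it after a block above the target load and lowers it after a block below the target. Posted prices make bidding simple as long as blocks are not full \cite{roughgarden}. Ethereum now runs two such fees, for gas and for blobs, and current proposals would also price execution, data and state separately \cite{wu}. Each fee has a step-size. A large step-size responds quickly to changes in demand, but it can destabilize the market.

Leonardos, Monnot, Reijsbergen, Skoulakis and Piliouras \cite{source} made this trade-off precise for one resource. They proved convergence for small step-sizes and Li-Yorke chaos for concentrated valuations. Their theorems assume that a transaction which misses a block disappears. Their simulations keep such transactions, and there the eviction policy of the pool has the sharpest effect of all the variables tested. They attribute this to waiting transactions that become valid together when the fee drops.

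Later work has treated several resources and patient users, mostly with other goals. Long-run average loads stay near the target even under chaos \cite{despite}. Multidimensional fee updates are gradient steps on a dual problem \cite{diamandis} and have optimal regret against fixed prices \cite{angeris}. Their stabilization time has been studied when the demand for each resource depends only on its own fee \cite{kiayias}. Babaioff and Nisan \cite{babaioff} and Ben Eliezer and Nisan \cite{beneliezer} bound welfare with patient users, without asking fees to converge. Pent-up demand is known to cause price fluctuations under monopoly pricing of blocks \cite{nisan,penna} and in electricity markets \cite{dalkilic}. Closest to our question, Zhou et al.\ \cite{zhou} show that delayed coupling between chains shrinks the range of stable step-sizes. Their local analysis omits the pool, on the grounds that there is no backlog near the target. Even at equilibrium, however, patient users accumulate just \emph{below} the current price, and any fall in that price admits some of them. We therefore ask: \emph{how fast can several base fees adjust, and remain stable, when priced-out users wait?}

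\medskip
\noindent{\bf Our results.}
We answer this question up to constant factors in the non-atomic model of Section~\ref{sec:model}. A pool has \emph{depth} $M$ if it holds at most $M$ blocks' worth of arrivals at each valuation. For instance, users with mean patience $M$ create such a pool. A market is \emph{coupled} if some transaction type uses two or more resources. Let $d^*(M)$ be the step-size up to which EIP-1559 is stable for all pools of depth $M$. Our main result (Theorem~\ref{thm:main}) is that
\[
d^*(M)=\Theta(M^{-1/2})\ \text{ in every coupled market},\qquad d^*(M)=\Theta(1)\ \text{ in every other market}.
\]

In the positive direction, step-sizes up to $c/\sqrt M$ give global convergence for every eviction policy, with the block limits in force (Theorem~\ref{thm:convergence}). The pool can make demand $M$ times steeper, so the usual smoothness argument would suggest only $c/M$.

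In the negative direction, a burst of one type raises its own price but eventually lowers the price of another. This releases a burst of the second type, and the two can amplify each other. In every coupled market, and for small step-sizes above $C/\sqrt M$, a small share of patient users in two types lets arbitrarily small shocks grow into full blocks (Theorem~\ref{thm:avalanche}). With two resources, each of which is also used alone by some type, this holds for \emph{every} common distribution of patience with mean $M$. With two resources and pairwise overlapping bundles, we show that a whole cone of shocks is amplified. This requires a generic small step-size and some impatient users, while the others wait long enough (Theorem~\ref{thm:robust}).

We then turn to other update rules, in markets where each bundle lies in the span of the others. There, any stable deterministic posted-price rule needs $\Omega(\sqrt M)$ blocks to offset small bursts of load, even with unlimited memory and full knowledge of demand (Theorem~\ref{thm:speed}). EIP-1559 with a suitable step-size attains this order. A rule that charges each block its post-update fee, in the spirit of Buterin's proposal \cite{amm}, is stable at every step-size (Proposition~\ref{prop:implicit}).

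Throughout, instability is meant in the sense of Lyapunov. We do not claim that fees fail to settle after an avalanche has run its course.

The model extends that of \cite{source} by a fluid backlog like the one in \cite{nisan,penna}. Our potential function starts from the entropic potential of mirror descent \cite{beck} and a storage function of the kind used in passivity arguments \cite{wen}. An additional asymmetric term yields the square root. The lower bounds use nested intervals, as in \cite{liyorke}, and a conservation argument related to the integral constraints of control theory \cite{seron}.

\section{Model}\label{sec:model}

We describe the fee mechanism, then the users and the pool, and finally the notion of stability. We write $|\cdot|$ for the Euclidean norm, $\one$ for the all-ones vector and $\circ$ for the coordinatewise product. Quotients, roots, exponentials and logarithms of vectors are also coordinatewise.

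\subsection{Multidimensional EIP-1559}

There are $m$ resources, each with target $1$ and limit $2$ per block. Block $t\ge0$ has base fees $b_t\in\R^m_{>0}$ and load $g_t\in[0,2]^m$. Given a step-size $d\in(0,1/2]$, the fees follow
\begin{equation}\label{eq:update}
b_{t+1}=b_t\circ(\one+d\,y_t),\qquad y_t:=g_t-\one .
\end{equation}

\subsection{Behavioral Model: Users, Builders and the Pool}

There are finitely many transaction types. A unit mass of type $j$ consumes a nonzero \emph{bundle} $a_j\in\R^m_{\ge0}$. The bundles span $\R^m$, and no two are parallel, since parallel types can be merged. Before each block, new transactions of type $j$ arrive with a bounded valuation density $f_j$ supported in $[0,\bar v]$. Put $D_j(p)=\int_p^\infty f_j$. We assume that there are equilibrium fees $b^*\in\R^m_{>0}$ with
\[
\sum_j a_jD_j(p_j^*)=\one,\qquad p_j^*:=a_j\cdot b^*,
\]
and that each $f_j$ is continuous and positive at $p_j^*$. We write $f_j^*=f_j(p_j^*)$. A \emph{market} is a collection of bundles and densities with these properties. It is \emph{coupled} if some bundle has two positive coordinates, and \emph{separable} otherwise. As in \cite{source}, users offer their valuations as fee caps, and the minimum tip is absorbed into the valuations.

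Let $\pi_{j,t}$ be the density of older transactions of type $j$ that are waiting when block $t$ is built. It is integrable and supported in $[0,\bar v]$. The block includes all new and waiting transactions with valuation $v\ge a_j\cdot q_t$, where $q_t=b_t+\mu_t$ and $\mu_t\ge0$ is a vector of tips. Thus
\[
g_t=\sum_j a_j\bigl(D_j(a_j\cdot q_t)+r_{j,t}\bigr),\qquad r_{j,t}:=\int_{a_j\cdot q_t}^\infty\pi_{j,t}.
\]
We call $r_{j,t}$ the \emph{release} of type $j$. If all transactions that can pay $b_t$ fit within the limits, then $\mu_t=0$. Otherwise the block is \emph{congested}, and $\mu_t$ is any vector of tips that clears it:
\begin{equation}\label{eq:tips}
g_{k,t}\le2\ \text{ for all }k,\qquad g_{k,t}=2\ \text{ whenever }\mu_{k,t}>0 .
\end{equation}
Such tips exist. Indeed, the gradient of $S_t(q)=\sum_j\int(v-a_j\cdot q)_+(f_j+\pi_{j,t})\,dv$ is minus the load at $q$, so any minimizer of $S_t(b_t+\mu)+2\,\one\cdot\mu$ over $\mu\ge0$ will do. A congested block is full in at least one resource, and \eqref{eq:tips} gives $\mu_t\cdot y_t=\one\cdot\mu_t$.

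Transactions that are not included may stay, leave or be evicted. We require only that
\begin{equation}\label{eq:pool}
0\le\pi_{j,t+1}(v)\le\bigl(f_j(v)+\pi_{j,t}(v)\bigr)\,1\{v<a_j\cdot q_t\}.
\end{equation}
A trajectory has \emph{depth} $M\ge1$ if $\pi_{j,t}\le Mf_j$ for all $j$ and $t$.

The main example is a \emph{patience profile} $1\ge\rho_{j,1}\ge\rho_{j,2}\ge\dots\ge0$, where $\rho_{j,n}$ is the share of type $j$ users who are willing to wait for $n$ further blocks. Then
\begin{equation}\label{eq:profile}
\pi_{j,t}(v)=f_j(v)\sum_{n\ge1}\rho_{j,n}\,1\Bigl\{v<\min_{t-n\le s<t}a_j\cdot q_s\Bigr\}.
\end{equation}
We assume that the mean patience $M_j=\sum_n\rho_{j,n}$ is finite. The trajectory has depth $M$ whenever all $M_j\le M$. The pool \emph{starts at rest} if $q_s=b_s=b^*$ for $s<0$.

\subsection{Stability}

At equilibrium, nobody with a valuation above $p_j^*$ is waiting. We measure the departure of the pool from this state by
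\[
W_t=\sum_j\int(v-p_j^*)_+\,\pi_{j,t}(v)\,dv .
\]

\begin{definition}[Stability at Depth $M$]\label{def:stable}
A fee rule is \emph{stable at depth $M$} if its trajectories of depth $M$ satisfy the following.
\begin{enumerate}[label=(S\arabic*)]
\item On every trajectory, $b_t\to b^*$ and $y_t\to0$.
\item For every $\delta>0$ there is $\delta'>0$ such that $|b_0-b^*|+W_0\le\delta'$ implies $|b_t-b^*|+|y_t|\le\delta$ for all $t$.
\end{enumerate}
The \emph{critical step-size} $d^*(M)$ is the supremum of those $\bar d\le1/2$ for which \eqref{eq:update} is stable at depth $M$ for all $d\in(0,\bar d]$.
\end{definition}

\section{Analysis}\label{sec:analysis}

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on the market and may change from line to line. Sections~\ref{sub:prelim} to~\ref{sub:avalanche} prove the following classification.

\begin{theorem}\label{thm:main}
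For all $M\ge1$, we have $c\le d^*(M)\le1/2$ in a separable market, and
\[
c\,M^{-1/2}\le d^*(M)\le C\,M^{-1/2}
\]
in a coupled market.
\end{theorem}

The next example shows why the relevant quantity is $d^2M$.

\begin{example}\label{ex:three}
Take the bundles $(1,0)$, $(0,1)$ and $(1,1)$, each with unit arrival mass, and valuations uniform on $[0,2]$, $[0,2]$ and $[0,4]$. Then $b^*=(1,1)$. Let the mean patience be $M$, start the pool at rest and put $b_0=(1+h,1)$ for a small $h>0$. The demand of the third type falls by $h/4$, so the second fee falls by $dh/4$. This releases a mass $dMh/8$ of the second type, which lifts the second fee by about $d^2Mh/8$. If $d^2M$ is large, the shock has moved to the other resource and grown. With a single resource and a small step-size, a fee above equilibrium never falls below it, and this chain cannot start.
\end{example}

\subsection{Preliminaries}\label{sub:prelim}

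Let $a_{\min}$ be the smallest positive entry of a bundle. If $b_{k,t}>\bar v/a_{\min}$, then $g_{k,t}=0$ and this fee shrinks by the factor $1-d$. Hence every trajectory enters the box $\cB=(0,2\bar v/a_{\min}]^m$ and stays there. The box contains $b^*$ in its interior. Write
\[
u_t=b_t-b^*,\qquad z(q)=\sum_ja_jD_j(a_j\cdot q)-\one,\qquad z_t=z(q_t),\qquad r_t=\sum_ja_jr_{j,t}.
\]
Then $y_t=z_t+r_t$ and $0\le r_t\le g_t$. Since releases only raise fees, prices fall slowly near equilibrium. Precisely, if $b_{t-1}\in\cB$ and $\mu_{t-1}=0$, then $y_{t-1}\ge z(b_{t-1})$, and so
\begin{equation}\label{eq:slow}
a_j\cdot b_t\ge a_j\cdot b_{t-1}-Cd\,|u_{t-1}|\qquad\text{for all }j .
\end{equation}

Define
\[
\Psi(q)=\sum_j\int_{p_j^*}^{a_j\cdot q}(a_j\cdot q-v)f_j(v)\,dv,\qquad \cD_t=\Psi(q_t)+\one\cdot\mu_t .
\]
The function $\Psi$ is convex and nonnegative, and its gradient $-z$ is bounded. Thus $\Psi(b_t)\le C\cD_t$. The $j$th term of $\Psi(q)$ is at least $(D_j(a_j\cdot q)-D_j(p_j^*))^2/(2\sup f_j)$. On $\cB$ it is also at least $c(a_j\cdot q-p_j^*)^2$. As the bundles span $\R^m$, we obtain
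\begin{equation}\label{eq:coercive}
|u_t|^2+|z_t|^2\le C\cD_t\qquad\text{whenever }b_t\in\cB .
\end{equation}

Our first lemma does not depend on the depth of the pool or on the update rule.

\begin{lemma}\label{lem:storage}
For every block, $(q_t-b^*)\cdot y_t\le W_t-W_{t+1}-\Psi(q_t)$.
\end{lemma}

\begin{proof}
Write $p_j=a_j\cdot q_t$. By \eqref{eq:pool} and the definition of $b^*$,
\begin{align*}
W_{t+1}-W_t&\le\sum_j\Bigl[\int_{v<p_j}(v-p_j^*)_+f_j-\int_{v\ge p_j}(v-p_j^*)_+\pi_{j,t}\Bigr],\\
(q_t-b^*)\cdot y_t&=\sum_j(p_j-p_j^*)\Bigl[\int_{v\ge p_j}\pi_{j,t}-\int_{p_j^*}^{p_j}f_j\Bigr].
\end{align*}
Add the two lines. The terms with $\pi_{j,t}$ have a nonpositive sum. If $p_j\ge p_j^*$, the terms with $f_j$ add up to minus the $j$th term of $\Psi(q_t)$. If $p_j<p_j^*$, they add up to $-(p_j^*-p_j)\int_{p_j}^{p_j^*}f_j$, which is at most minus that term.
\end{proof}

We build a potential function from $W_t$ and
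\[
V(b)=\sum_k\Bigl(b_k-b_k^*-b_k^*\ln\frac{b_k}{b_k^*}\Bigr),\qquad
\Omega(u)=|u|\,(\one\cdot u)+\frac{\sqrt m}{2}\sum_ku_k|u_k| .
\]
The function $\Omega$ increases in every coordinate. Subtracting it makes the potential decrease in proportion to the size of each release.

\begin{lemma}\label{lem:potential}
There are constants $\gamma,c_1,C_1>0$ such that, while $b_t\in\cB$, the potential $\Phi_t=V(b_t)-\gamma\Omega(u_t)+dW_t$ satisfies $\Phi_t\ge c|u_t|^2$ and
\[
\Phi_{t+1}-\Phi_t\le-c_1d\,P_t+C_1d^2|y_t|^2,\qquad P_t:=|u_t|^2+|z_t|^2+|u_t||y_t| .
\]
\end{lemma}

\begin{proof}
Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we have $V(b_{t+1})-V(b_t)\le d\,u_t\cdot y_t+Cd^2|y_t|^2$. Also $u_t\cdot y_t=(q_t-b^*)\cdot y_t-\one\cdot\mu_t$. Lemma~\ref{lem:storage} therefore gives
\begin{equation}\label{eq:V}
V(b_{t+1})+dW_{t+1}-V(b_t)-dW_t\le-d\,\cD_t+Cd^2|y_t|^2 .
\end{equation}
The gradient of $\Omega$ is Lipschitz, and for $u\ne0$,
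\[
\partial_k\Omega(u)=|u|+\frac{u_k(\one\cdot u)}{|u|}+\sqrt m\,|u_k|\in\bigl[\,|u|,\ (1+2\sqrt m)|u|\,\bigr].
\]
Using $u_{t+1}-u_t=d\,b_t\circ(r_t+z_t)$ and $r_t\ge0$, we get
\[
\Omega(u_{t+1})-\Omega(u_t)\ge d|u_t|\,(b_t\cdot r_t)-Cd|u_t||z_t|-Cd^2|y_t|^2 .
\]
As $r_t$ is bounded, $b_t\cdot r_t=b^*\cdot r_t+u_t\cdot r_t\ge c|r_t|-C|u_t|$. By \eqref{eq:coercive},
\begin{equation}\label{eq:Omega}
\Omega(u_{t+1})-\Omega(u_t)\ge cd|u_t||r_t|-Cd\,\cD_t-Cd^2|y_t|^2 .
\end{equation}
Subtract a small multiple $\gamma$ of \eqref{eq:Omega} from \eqref{eq:V}, and note that $P_t\le C\cD_t+|u_t||r_t|$. This proves the second claim. The first holds for small $\gamma$, because $V(b)\ge c|b-b^*|^2$ on $\cB$ and $|\Omega(u)|\le C|u|^2$.
\end{proof}

\begin{lemma}\label{lem:small}
Fix $M$. If $|u_t|+W_t$ is small enough on a trajectory of depth $M$, then block $t$ is not congested. Moreover, the waiting mass that can pay $b_t$ or $b^*$, and the quantity $|y_t|+|u_{t+1}|+W_{t+1}$, tend to $0$ with $|u_t|+W_t$, uniformly over such trajectories.
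\end{lemma}

\begin{proof}
For every $h>0$, the waiting mass in question is at most $CM(|u_t|+h)+W_t/h$. So it tends to $0$, and the load at $b_t$ tends to $\one$. Finally, $W_{t+1}\le W_t+|u_t||y_t|$ by Lemma~\ref{lem:storage}.
\end{proof}

\subsection{Convergence to Equilibrium}\label{sub:convergence}

By Lemma~\ref{lem:potential}, the potential decreases whenever $d|y_t|$ is a small fraction of $|u_t|$. By \eqref{eq:slow}, a release is typically of order at most $dM|u_t|$, so this should hold when $d^2M$ is small. The estimate fails after congested blocks, and these have to be counted separately.

\begin{theorem}\label{thm:convergence}
In every market there is $c_0>0$ such that EIP-1559 is stable at depth $M\ge1$ whenever $d\le c_0/\sqrt M$.
\end{theorem}

\begin{proof}
We may start time when the trajectory is in $\cB$. We will choose a large integer $L$ and then choose $c_0$ small in terms of $L$. Note that $d\le c_0$ and $d^2M\le c_0^2$. The constants $c,C$ do not depend on $L$.

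\emph{Step 1: blocks that follow an uncongested block.}
Suppose that block $t-1$ is not congested. Then $\pi_{j,t}$ vanishes above $a_j\cdot b_{t-1}$. Since $q_t\ge b_t$, inequality \eqref{eq:slow} gives
\begin{equation}\label{eq:release}
|r_t|\le CdM|u_{t-1}|\le CdM|u_t|+Cd^2M|y_{t-1}| .
\end{equation}
Insert this in $|y_t|^2\le|y_t||z_t|+|y_t||r_t|$ and use $ss'\le s^2/4+s'^2$ twice. For small $c_0$, we obtain
\begin{equation}\label{eq:uncongested}
|y_t|^2\le C(1+dM)P_t+\tfrac12|y_{t-1}|^2 .
\end{equation}

\emph{Step 2: congested blocks.}
We claim that if block $t\ge L$ is congested, then
\begin{equation}\label{eq:window}
\sum_{s=t-L}^tP_s\ge c\,dL^2 .
\end{equation}
We can assume that $dL^2\le1$. If some $s$ in this window has $|z_s|>1/(4m)$ or $|u_s|>\frac12\min_kb_k^*$, then $P_s\ge c$ and the claim follows. Otherwise there are two cases.
\begin{itemize}[leftmargin=*]
\item Some block in the window is not congested. Then the window contains a congested block $s$ whose predecessor is not congested. We have $|y_s|\ge1$ and $|r_s|\ge3/4$. By \eqref{eq:release},
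\[
P_s\ge|u_s|\ge d\Bigl(\frac{c}{d^2M}-C\Bigr)\ge dL^2
\]
when $c_0$ is small enough.
\item Every block in the window is congested. In each of them, one coordinate of $y_s$ equals $1$ and the others are at least $-1/(4m)$. So $\lambda_s=\sum_k\ln(b_{k,s}/b_k^*)$ increases at each step by at least
\[
\ln(1+d)+(m-1)\ln\bigl(1-d/(4m)\bigr)\ge d/4 .
\]
Hence the sum of $|\lambda_s|$ over the window is at least $dL^2/16$. The claim follows from $P_s\ge|u_s|\ge c|\lambda_s|$.
\end{itemize}

\emph{Step 3: summation.}
For $T\ge L$, put $P=\sum_{t\le T}P_t$, $Y=\sum_{t\le T}|y_t|^2$ and $Y_0=\sum_{t\le L}|y_t|^2$. Each block lies in at most $L+1$ windows. By \eqref{eq:window}, at most $CP/(dL)$ blocks in $[L,T]$ are congested. We use $|y_t|^2\le m$ for their successors and \eqref{eq:uncongested} for all other $t>L$. This gives
\[
Y\le2Y_0+C\Bigl(1+dM+\frac1{dL}\Bigr)P .
\]
Choose $L$ and then $c_0$ so that $C_1C(d+d^2M+1/L)\le c_1/2$. Summing Lemma~\ref{lem:potential} yields
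\begin{equation}\label{eq:sum}
\Phi_{T+1}+\tfrac12c_1dP\le\Phi_0+2C_1d^2Y_0 .
\end{equation}
Thus $P$ and $Y$ are bounded as $T\to\infty$, which proves (S1).

For (S2), let $|u_0|+W_0\to0$. By repeated use of Lemma~\ref{lem:small}, the quantities $u_0,\dots,u_L$ and the right side of \eqref{eq:sum} tend to $0$ uniformly. Hence so does $\sup_t|u_t|$. The same follows for $\sup_t|y_t|$ from $d\,y_t=(b_{t+1}-b_t)/b_t$.
\end{proof}

For comparison, the depth plays no role without coupling.

\begin{proposition}\label{prop:separable}
In a separable market, EIP-1559 is stable at every depth for all $d\le c$.
\end{proposition}

\begin{proof}
Each resource forms its own market, so let $m=1$, with a single type, and start in $\cB$. If $u_t<0$, then $y_t\ge0$. If $u_t\ge0$, then $y_t\ge\min\{1,z(b_t)\}\ge-Cu_t$, so $u_{t+1}\ge0$ for $d\le c$. Let $t_0$ be the first time with $u_t\ge0$.

If $t_0=\infty$, the fee is nondecreasing and bounded, so $\sum_ty_t<\infty$. Otherwise, put $Q_t=a_1\int_{p_1^*}^\infty\pi_{1,t}$. From $t_0$ on, only valuations above $p_1^*$ are included, and these arrive with load exactly $1$. Hence $y_t\le Q_t-Q_{t+1}$. As $\ln(1+s)\le s-s^2/4$ for $|s|\le1/2$,
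\begin{equation}\label{eq:onedim}
0\le\ln\frac{b_T}{b^*}\le\ln\frac{b_{t_0}}{b^*}+dQ_{t_0}-\frac{d^2}4\sum_{t=t_0}^{T-1}y_t^2\qquad(T\ge t_0).
\end{equation}
In both cases $\sum_ty_t^2<\infty$. Lemma~\ref{lem:potential} then gives $\sum_tP_t<\infty$, and (S1) follows.

For (S2), let $|u_0|+W_0$ be small. By induction and Lemma~\ref{lem:small}, each block $t<t_0$ has $|u_t|\le|u_0|$, is not congested, and leaves $W_{t+1}=0$. The same lemma shows that $u_{t_0}$ and $Q_{t_0}$ are small. Now \eqref{eq:onedim} bounds all later $u_t$, and hence all $y_t$.
\end{proof}

\subsection{Instability and Avalanches}\label{sub:avalanche}

We pass to coordinates in which the linearized dynamics are symmetric:
\[
x_t=u_t/\sqrt{b^*},\qquad\alpha_j=a_j\circ\sqrt{b^*},\qquad\xi_{j,t}=\alpha_j\cdot x_t=a_j\cdot b_t-p_j^*,\qquad H=\sum_jf_j^*\alpha_j\alpha_j^\top .
\]
The matrix $H$ is positive definite. For a block with $\mu_t=0$, the update reads
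\begin{equation}\label{eq:local}
x_{t+1}=(I-dH)x_t+d\,\frac{b_t}{b^*}\circ\sum_lr_{l,t}\alpha_l+d\cdot o(|x_t|)\qquad\text{as }x_t\to0,
\end{equation}
where the $o(\cdot)$ term depends only on the market. Let $\nu_j[\xi,\xi')$ be the integral of $f_j$ over $[p_j^*+\xi,p_j^*+\xi')$, which is zero if $\xi\ge\xi'$. For a patience profile, and as long as there are no tips, \eqref{eq:profile} gives
\begin{equation}\label{eq:cohorts}
r_{j,t}=\sum_{n\ge1}\rho_{j,n}\,\nu_j\Bigl[\xi_{j,t},\ \min_{t-n\le s<t}\xi_{j,s}\Bigr).
\end{equation}
Without a pool, the effect of a burst of type $j$ on the price of type $i$, after $\tau/d$ blocks, is approximately proportional to
\[
\psi_{ij}(\tau)=\alpha_i\cdot e^{-\tau H}\alpha_j .
\]
Note that $\psi_{ij}=\psi_{ji}$, $\psi_{ij}(0)\ge0$ and $\psi_{jj}>0$.

\begin{definition}[Leading Pair]
Two types in a set $J$, labeled $1$ and $2$, are a \emph{leading pair} of $J$ if $\tau^*=\inf\{\tau\ge0:\psi_{12}(\tau)<0\}$ is finite, and $\psi_{l1},\psi_{l2}>0$ on $[0,\tau^*]$ for all other $l\in J$.
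\end{definition}

A type is \emph{extreme} if its bundle spans an extreme ray of the cone generated by all bundles.

\begin{lemma}\label{lem:pair}
Every coupled market has two types that are a leading pair of $J=\{1,2\}$. If $m=2$, its two extreme types are a leading pair of the set of all types.
\end{lemma}

\begin{proof}
The matrix $H$ has nonnegative entries and is not diagonal. Restrict it to an irreducible diagonal block of size at least $2$. Every bundle is supported inside or outside this block, and those inside span its coordinates. By the Perron-Frobenius theorem, the largest eigenvalue of the block is simple and has a positive eigenvector $e$. Let $\Pi$ be the orthogonal projection onto the eigenspace of its smallest eigenvalue. Summing over the types inside the block,
\[
\sum_jf_j^*(\alpha_j\cdot e)\,\Pi\alpha_j=\Pi He=0 .
\]
All coefficients are positive and some $\Pi\alpha_i$ is nonzero. Hence $\Pi\alpha_i\cdot\Pi\alpha_j<0$ for some $j$, and then $\psi_{ij}(\tau)<0$ for large $\tau$.

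If $m=2$, every other bundle is a combination of the extreme bundles $a_1,a_2$ with positive coefficients. So $\psi_{12}$ takes a negative value, since otherwise no $\psi_{ij}$ would. For the same reason, $\psi_{l1},\psi_{l2}>0$ wherever $\psi_{12}\ge0$.
\end{proof}

The size of a burst depends on how far a price overshoots its previous minimum in one block, and this overshoot can be arbitrarily small. The next proof selects the initial shock so that every overshoot is large enough.

\begin{theorem}\label{thm:avalanche}
Let types $1,2$ be a leading pair of $J$. There are $\beta_0,d_0,K>0$, depending only on the market, with the following property. Let $d\le d_0$, and take any patience profile in which types outside $J$ do not wait,
\[
\rho_{j,1}\le\beta_0\ \text{ for all }j,\qquad\text{and}\qquad d^2\min\{M_1,M_2\}\ge K .
\]
Start the pool at rest. For every small $h>0$, there are initial fees with $|b_0-b^*|\le Ch$ that lead to a congested block within $Cd^{-1}\ln(1/h)$ blocks. If $m=2$ and $a_1\cdot a_2=0$, one can take $\beta_0=1$.
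\end{theorem}

\begin{proof}
We remove the block limits and find a trajectory on which some load exceeds $2$. The true trajectory agrees with it up to the first such block, which is then congested.

\emph{Step 1: parameters.}
Write $\psi=\psi_{12}$. This function is analytic, is nonnegative on $[0,\tau^*]$ and vanishes at $\tau^*$. It is therefore negative and decreasing just to the right of $\tau^*$, and
\begin{equation}\label{eq:ratio}
\psi'(\tau)/\psi(\tau)\to+\infty\qquad\text{as }\tau\downarrow\tau^* .
\end{equation}
Fix $A\ge4$ with $4/A\le\psi_{11},\psi_{22}\le A/4$ on $[0,2\tau^*+2]$. Take $\tau_0\in(\tau^*,\tau^*+1)$ close to $\tau^*$, and put $\epsilon=-\psi(\tau_0)$. Define $\tau_1\in(\tau^*,\tau_0)$ by $\psi(\tau_1)=-\epsilon/A^2$.

In general, set $\beta_0=\epsilon^2$. If $m=2$ and $a_1\cdot a_2=0$, set $\beta_0=1$. In this case the two bundles lie on the axes and $H$ is not diagonal, so $\psi(0)=0$, $\psi'(0)<0$ and $\tau_0=O(\epsilon)$. In both cases $\eta:=\beta_0\tau_0$ satisfies
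\[
\eta=O(\epsilon),\qquad\tau_0\eta=O(\epsilon^2).
\]
We first take $\tau_0$ close enough to $\tau^*$, then $d_0$ small enough, and then $K$ large enough. Constants in $O(\cdot)$ do not depend on these choices. Put $N=\lfloor\tau_0/d\rfloor$. Fix $C_0$ so that a mass $C_0$ of type $1$ or of type $2$ exceeds a block limit.

\emph{Step 2: rounds.}
Let $\{i,j\}=\{1,2\}$. A trajectory \emph{starts a round} at time $t_0$, with positive sizes $(\kappa,\kappa')$, if $\theta:=\kappa'/\kappa\in[\epsilon/A,A\epsilon]$ and
\begin{enumerate}[label=(R\arabic*)]
\item $|x_{t_0}-\kappa\alpha_j-\kappa'e^{-\tau_0H}\alpha_i|\le\sqrt\epsilon\,\kappa'$;
\item $|x_{t_0-1}|\le\sqrt\epsilon\,\kappa$, and $\min_{s<t_0}\xi_{j,s}$ is attained at $s=t_0-1$;
\item $w:=\min_{s<t_0}\xi_{i,s}$ is attained at $s=t_0-N-2$, and $|w|\le|\alpha_i|\sqrt\epsilon\,\kappa'$.
\end{enumerate}
Here $\kappa$ and $\kappa'$ represent the last two bursts, of types $j$ and $i$. A closed segment of initial conditions is \emph{good} at $t_0$ if all its trajectories start a round at $t_0$ with the same $i$ and $j$, the sizes vary continuously, and $\theta$ takes both values $\epsilon/A$ and $A\epsilon$. Since $x_s=0$ for $s<0$, the segment
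\[
x_0=h\bigl(\alpha_2+\theta e^{-\tau_0H}\alpha_1\bigr),\qquad\theta\in[\epsilon/A,A\epsilon],
\]
is good at time $0$, with $\kappa=h$. On it $\xi_{l,0}>0$ for all $l\in J$, so \eqref{eq:slow} holds for these types at $t=0$ as well.

We prove the following claim. \emph{If a segment is good at $t_0$ and $\kappa\le C_0d$ on it, then a subsegment is good at $t_0+N+1$, with $i$ and $j$ exchanged and with sizes $(\kappa^+,\kappa)$. On this subsegment, block $t_0+N$ includes a mass of at least $\kappa^+/d$ of type $i$.}

The claim implies the theorem. Indeed, $\kappa^+\ge\kappa/(A\epsilon)\ge2\kappa$. After $O(\ln(1/h))$ rounds some trajectory has $\kappa^+>C_0d$, and it exceeds a block limit.

\emph{Step 3: the motion between bursts.}
Define an auxiliary trajectory $\tilde x$ by making one change from time $t_0$ on: in formula \eqref{eq:cohorts} for type $i$, replace the lower endpoint $\xi_{i,t}$ by $\max\{\xi_{i,t},w\}$. This withholds the waiting transactions below the previous minimum price. The trajectory $\tilde x$ depends continuously on $x_0$ and still satisfies \eqref{eq:slow}.

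Let $R=\max\{|x_{t_0}|,|x_{t_0-1}|\}=O(\kappa)$. We show by induction on $t\in[t_0,t_0+N]$ that
\begin{equation}\label{eq:step}
\tilde x_{t+1}=(I-dH)\tilde x_t+O(d\eta R),\qquad|\tilde x_{t+1}|\le R .
\end{equation}
The first $s$ of these relations give, for small $d_0$,
\begin{equation}\label{eq:flight}
\tilde x_{t_0+s}=e^{-dsH}x_{t_0}+O(\tau_0\eta\kappa)=e^{-dsH}x_{t_0}+O(\epsilon^2\kappa).
\end{equation}
Let $t=t_0+s$. For $l\in J\setminus\{i\}$, the function $\psi_{lj}$ is at least $c$ on $[0,\tau_0]$. By (R1), (R2) and \eqref{eq:flight},
\begin{equation}\label{eq:above}
\tilde\xi_{l,t}=\kappa\psi_{lj}(ds)+O(\epsilon\kappa)>\xi_{l,t_0-1}.
\end{equation}
So for these types, all terms with $n>s$ in \eqref{eq:cohorts} vanish. For type $i$, all terms with $n\ge s+N+2$ vanish by (R3) and the definition of $\tilde x$. By \eqref{eq:slow}, each remaining term is $O(\beta_0dR)$. Thus every release is $O(N\beta_0dR)=O(\eta R)$. Since $R=O(d)$, equation \eqref{eq:local} gives the first part of \eqref{eq:step} for small $d_0$. The second part follows because $\|I-dH\|\le1-cd$ and $\eta$ is small. This completes the induction.

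\emph{Step 4: the next burst.}
Put $G_s=(\tilde\xi_{i,t_0+s}-w)/\kappa$ for $0\le s\le N$. From (R1), (R3), \eqref{eq:step} and \eqref{eq:flight},
\[
G_s=\psi(ds)+\theta\,\psi_{ii}(ds+\tau_0)+O(\epsilon^{3/2}),\qquad G_{s+1}-G_s=d\bigl(\psi'(ds)+O(\epsilon)\bigr).
\]
For small $d_0$ we have $d(N-1)\ge\tau_1$ and $\psi(d(N-1))\le-\epsilon/2$. The choice of $A$ and \eqref{eq:ratio} then give the following.
\begin{enumerate}[label=(\roman*)]
\item If $ds\le\tau_1$, then $G_s\ge3\epsilon/A^2-O(\epsilon^{3/2})>0$.
\item If $ds\ge\tau_1$ and $s<N$, then $G_{s+1}\le G_s-d\epsilon$.
\item If $\theta=A\epsilon$, then $G_N\ge3\epsilon-O(\epsilon^{3/2})>0$.
\item If $\theta=\epsilon/A$, then $G_{N-1}\le-\epsilon/4+O(\epsilon^{3/2})<0$.
\end{enumerate}
Define $\kappa^+=dM_i\,\nu_i[\tilde\xi_{i,t_0+N},w)$, which is continuous on the segment. Wherever $G_{N-1}\le0$, item (ii) gives $G_N\le-d\epsilon$, and so
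\begin{equation}\label{eq:gain}
\kappa^+/\kappa\ge\tfrac12f_i^*\,d^2M_i\,\epsilon>A/\epsilon
\end{equation}
for large $K$. By (iv) this happens at some point of the segment, and by (iii) $\kappa^+=0$ at another. Hence there is a closed subsegment on which $\kappa/\kappa^+$ has range exactly $[\epsilon/A,A\epsilon]$.

On this subsegment \eqref{eq:gain} fails, so $G_{N-1}>0$. By (i) and (ii), $G_s>0$ for all $s<N$. Also $G_N<0$, since $\kappa^+>0$. Therefore $x=\tilde x$ up to time $t_0+N$, which is the first time that $\xi_i$ falls below $w$. In that block, \eqref{eq:cohorts} shows that the true release of type $i$ exceeds the auxiliary one by exactly $\kappa^+/d$. As $\kappa^+=O(d/\epsilon)\le\epsilon$,
\[
x_{t_0+N+1}=\tilde x_{t_0+N+1}+\kappa^+\alpha_i+O(\kappa^+\kappa)=\kappa^+\alpha_i+\kappa e^{-\tau_0H}\alpha_j+O(\epsilon\kappa).
\]
This gives (R1) for the new round. Condition (R2) holds because $\xi_{i,t_0+N}$ is a new minimum and $|x_{t_0+N}|=O(\kappa)=O(\epsilon\kappa^+)$. Condition (R3) follows from the old (R2) and \eqref{eq:above} with $l=j$. This proves the claim.
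\end{proof}

In particular, the market of Example~\ref{ex:three} is unstable for every common distribution of patience with mean $M$, as soon as $\sqrt{K/M}\le d\le d_0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Theorem~\ref{thm:convergence} and Proposition~\ref{prop:separable}. In a coupled market, take the pair of Lemma~\ref{lem:pair} and give both types the profile $\rho_{j,n}=\beta_0(1-\beta_0/M)^{n-1}$, whose sum is $M$. If $M\ge K/d_0^2$, Theorem~\ref{thm:avalanche} shows that (S2) fails at $d=\sqrt{K/M}$. For smaller $M$, the bound $d^*(M)\le1/2$ suffices.
\end{proof}

The shocks in Theorem~\ref{thm:avalanche} are selected with care. For deeper pools no selection is needed, and the share of patient users need not be small. We show this for two resources when any two bundles overlap, as they do when every transaction consumes gas.

\begin{theorem}\label{thm:robust}
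Let $m=2$ and $a_i\cdot a_j>0$ for all types $i,j$. There is $d_0>0$ such that, for each $\beta\in(0,1)$ and all but countably many $d\le d_0$, there are $L_0,\delta,\delta'>0$ with the following property. Suppose that a share $\beta$ of each type waits up to $L\ge L_0$ blocks, that the other users do not wait, and that the pool starts at rest. If $j$ is extreme, $0<\kappa\le\delta$ and $|x_0-\kappa\alpha_j|\le\delta\kappa$, then $|y_t|\ge\delta'$ for some $t$.
\end{theorem}

\begin{proof}
A congested block has $|y_t|\ge1$, so we may remove the limits. For each of the two extreme types $j$, define $X_0=\alpha_j$ and
\begin{equation}\label{eq:response}
X_{t+1}=\alpha_j-d\sum_lf_l^*\alpha_l\sum_{s=0}^t\Bigl[(1-\beta)\,\alpha_l\cdot X_s+\beta\min_{s\le s'\le t}\alpha_l\cdot X_{s'}\Bigr].
\end{equation}
This is the first-order response to a burst when no earlier arrival is released. The bracket, multiplied by $f_l^*$, is the shortfall by time $t$ in the included mass of type $l$ that arrived for block $s$.

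Some $\alpha_l\cdot X_t$ is nonpositive. To see this, suppose that all are positive. The inner product of \eqref{eq:response} with $\alpha_j$ shows that $\sum_s\alpha_l\cdot X_s<\infty$ for every $l$, so $X_t\to0$. Choose $\omega$ with $\omega\cdot\alpha_j=0$ and $\omega\cdot\alpha_l>0$ for $l\ne j$. Keeping only the impatient term with $s=0$, we find that $\omega\cdot X_{t+1}$ is bounded above by a negative constant. This is a contradiction.

Let $T_j$ be the first time at which some $\alpha_l\cdot X_t\le0$. One step earlier, $\alpha_l\cdot X\ge c|X|$ for every type except possibly one extreme type. In one step, each $\alpha_l\cdot X$ falls by at most $Cd|X|$. So for $d\le d_0$, exactly one type $i$ has $\alpha_i\cdot X_{T_j}\le0$, and it is extreme. For each $t$ and $l$, the number $\alpha_l\cdot X_t$ is the value of one of finitely many polynomials in $d$, according to where the minima are attained. All of them equal $\alpha_l\cdot\alpha_j>0$ at $d=0$. After excluding countably many $d$, we thus have $\alpha_i\cdot X_{T_j}<0$.

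From now on, constants may depend on $d$ and $\beta$, but not on $L$. Suppose that at some time $t_0$,
\begin{equation}\label{eq:cone}
|x_{t_0}-\kappa\alpha_j|\le\delta\kappa,\qquad\sup_{s<t_0}|x_s|\le\delta\kappa,\qquad0<\kappa\le\delta .
\end{equation}
As $\delta\to0$, we have $x_{t_0+s}/\kappa\to X_s$ for $s\le T_j$, uniformly in $L\ge T_j$. This follows by induction on $s$, because before time $t_0+T_j$ all prices exceed their values at $t_0-1$, so no arrival from before $t_0$ is released. Fix a small $\delta$.

At time $t_0+T_j$, the price of type $i$ is at least $c\kappa$ below all its earlier values. By \eqref{eq:cohorts}, $\kappa^+:=d\,r_{i,t_0+T_j}\ge cL\kappa$. All other releases are $O(\kappa)$. Thus
\[
y_{t_0+T_j}=\frac{\kappa^+}{d}\,a_i+O(\kappa),\qquad x_{t_0+T_j+1}=\kappa^+\alpha_i+O(\kappa+\kappa\kappa^+).
\]
Let $L$ be large. If $\kappa^+\le\delta$, then \eqref{eq:cone} holds at time $t_0+T_j+1$ for type $i$ and size $\kappa^+\ge2\kappa$. Since \eqref{eq:cone} holds at time $0$, we eventually reach $\kappa^+>\delta$. In that block $|y|\ge|a_i|\delta$.
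\end{proof}

\subsection{Other Update Rules}\label{sub:rules}

One may hope that a better formula avoids the slowdown. A \emph{posted-price rule} is any deterministic rule that starts at $b_0=b^*$ and computes $b_t$ from the contents of blocks $0,\dots,t-1$. It may be discontinuous, may have unlimited memory and may be tailored to the market. Some responsiveness must be required, since the constant rule $b_t=b^*$ satisfies (S2). We use a short-run form of the goal that the average load should equal the target \cite{despite}.

\begin{definition}[Repayment]\label{def:repay}
A posted-price rule \emph{repays within $T$ blocks with tolerance $\epsilon$} if the following holds for some $R_0>0$. Take any trajectory without congested blocks on which the total mass released from the pool is $R\le R_0$, all of it by block $t$. Then there is $t'\in[t,t+T]$ with $|\sum_{s=0}^{t'}y_s|\le\epsilon R$.
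\end{definition}

For $d\le c$, EIP-1559 repays within $O(d^{-1}\ln(2/\epsilon))$ blocks for each $\epsilon\in(0,1)$. Indeed, for small $R_0$, equation \eqref{eq:local} gives $|x_{s+1}|\le(1-cd)|x_s|+Cd|r_s|$. Hence $\sum_s|y_s|\le CR$ and $|x_{t+T+1}|\le Cd(1-cd)^TR$. It remains to note that
\[
\sum_{s=0}^{t+T}y_s=\frac1d\ln\frac{b_{t+T+1}}{b^*}+O(R^2).
\]

Call a market \emph{redundant} if each bundle lies in the span of the others. For two resources, this means that there are at least three types. In such a market, a burst of an extreme type can only be repaid by taking some price below equilibrium.

\begin{lemma}\label{lem:repay}
In a redundant market, each extreme type $j$ has a vector $\phi_j$ such that $\phi_j\cdot a_j=1$ and, for all $b$ near $b^*$,
\[
\phi_j\cdot z(b)\ge-C\max_{l\ \mathrm{extreme}}(p_l^*-a_l\cdot b)_+ .
\]
\end{lemma}

\begin{proof}
Put $\xi_l=a_l\cdot b-p_l^*$ and $N_l=D_l(p_l^*)-D_l(a_l\cdot b)$, so that $z(b)=-\sum_lN_la_l$. Near $b^*$, the number $N_l$ has the sign of $\xi_l$, and $c|\xi_l|\le|N_l|\le C|\xi_l|$. By redundancy, $|N_j|\le C_2\sum_{l\ne j}|N_l|$ for a constant $C_2$.

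As $j$ is extreme, there is $\omega$ with $\omega\cdot a_j=0$ and $\omega\cdot a_l>0$ for $l\ne j$. Let $\phi_j$ be $a_j/|a_j|^2$ minus a multiple of $\omega$ so large that $-\phi_j\cdot a_l\ge C_2$ for all $l\ne j$. Then
\[
\phi_j\cdot z(b)\ge\sum_{l\ne j}\bigl[(-\phi_j\cdot a_l)N_l-C_2|N_l|\bigr]\ge-C\sum_l(-\xi_l)_+ .
\]
The claim follows because every bundle is a nonnegative combination of extreme ones.
\end{proof}

\begin{theorem}\label{thm:speed}
In every redundant market there are $\epsilon,K>0$ such that a posted-price rule which repays within $T\ge1$ blocks with tolerance $\epsilon$ violates \textup{(S2)} at every depth $M\ge KT^2$. Consequently, at this tolerance, the shortest repayment time of a posted-price rule that is stable at depth $M$ is $\Theta(\sqrt M)$, and EIP-1559 attains this order.
\end{theorem}

\begin{proof}
The second statement follows from the first, Theorem~\ref{thm:convergence} and the estimate after Definition~\ref{def:repay}. For the first, suppose that (S2) holds at depth $M\ge KT^2$.

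We build an initial pool out of \emph{layers}. A layer has density $Mf_l$ on an interval of valuations of one extreme type $l$. Layers stay until they are included, and all other transactions that miss a block are dropped.

Choose $\delta<1$ so small that $|u_t|+|y_t|\le\delta$ has three consequences: Lemma~\ref{lem:repay} applies at $b_t$, each $f_l$ is at least $f_l^*/2$ between $p_l^*$ and $a_l\cdot b_t$, and block $t$ releases a mass of at most $R_0/2$. Such a block is not congested. Let layer $0$ lie just above $p_l^*$ for some extreme $l$, so that it is included in block $0$. All later layers will lie below the equilibrium prices and will not affect $W_0$. By (S2), if layer $0$ is thin enough, every trajectory considered below has $|u_t|+|y_t|\le\delta$ for all $t$.

On a given trajectory, let
\[
w_t=\max\{(-\xi_{l,s})_+:\ s\le t,\ l\text{ extreme}\}.
\]
Fix a large constant $\Lambda\ge2$. We construct by induction pools with layers $0,\dots,n$ of masses $h_0,\dots,h_n$. Layer $i$ is included in full in block $t_i$, where $t_0=0$, and
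\begin{equation}\label{eq:layers}
t_{i-1}<t_i\le t_{i-1}+T,\qquad h_i\ge\Lambda h_{i-1},\qquad w_{t_i}\le\frac{h_i}{\Lambda T}\qquad(1\le i\le n).
\end{equation}
Note that $w_0=0$. Since $h_n\le R_0/2$ for all $n$, this will be a contradiction.

Consider the trajectory with layers $0,\dots,n$, and let $j$ be the type of layer $n$. The total release is at most $2h_n\le R_0$. Let $t'\in[t_n,t_n+T]$ be a repayment time. By Lemma~\ref{lem:repay},
\[
C\epsilon h_n\ge\phi_j\cdot\sum_{s\le t'}y_s\ge h_n-C\sum_{i<n}h_i-C\sum_{s\le t_n}w_s-CTw_{t'} .
\]
By \eqref{eq:layers}, each of the last two sums is at most $2h_n/\Lambda$. For small $\epsilon$ and large $\Lambda$, it follows that
\[
w_{t'}\ge c\,h_n/T\ge2w_{t_n}.
\]
Hence there is a block $t_{n+1}\in(t_n,t']$ with $w_{t_{n+1}}-w_{t_{n+1}-1}\ge w_{t'}/(2T)$. Let $l$ be an extreme type with $\xi_{l,t_{n+1}}=-w_{t_{n+1}}$. Add a layer of type $l$ on the interval
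\[
\bigl(p_l^*-w_{t_{n+1}},\ p_l^*-w_{t_{n+1}-1}\bigr).
\]
These valuations are below every price of type $l$ before block $t_{n+1}$. So the new layer is disjoint from the old ones, and it changes neither the earlier blocks nor the fees $b_{t_{n+1}}$. It is included in full in block $t_{n+1}$. Its mass satisfies
\[
h_{n+1}\ge cM\,w_{t'}/T\ge cK\,Tw_{t'} .
\]
For large $K$, this is at least $\Lambda h_n$ and at least $\Lambda Tw_{t_{n+1}}$. Thus \eqref{eq:layers} holds for $i=n+1$.
\end{proof}

The proof exploits the fact that a block's fees are fixed before its load is known. Buterin \cite{amm} has proposed to charge along a curve within the block instead, so that the marginal transaction pays the updated fee. In our model this is the \emph{implicit rule}
\begin{equation}\label{eq:implicit}
b_{t+1}=b_t\circ e^{d\,y_t},\qquad q_t=b_{t+1}+\mu_t,
\end{equation}
with tips $\mu_t\ge0$ that satisfy \eqref{eq:tips}. It is a proximal step in the sense of \cite{rockafellar}, with an entropic distance. A solution exists: minimize
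\[
S_t(q)+\sum_k\int_{b_{k,t}}^{q_k}\min\Bigl\{2,\ 1+\frac1d\ln\frac{s}{b_{k,t}}\Bigr\}\,ds
\]
over $q\ge0$. The minimum is attained at a positive vector $q_t$, and the first-order conditions are \eqref{eq:implicit} and \eqref{eq:tips}.

\begin{proposition}\label{prop:implicit}
In every market, the implicit rule is stable at every depth for every $d>0$.
\end{proposition}

\begin{proof}
As a function of $\ln b$, $V$ is convex with gradient $b-b^*$. Together with Lemma~\ref{lem:storage}, this gives
\[
V(b_{t+1})-V(b_t)\le d\,u_{t+1}\cdot y_t=d\bigl[(q_t-b^*)\cdot y_t-\one\cdot\mu_t\bigr]\le d\,(W_t-W_{t+1}-\cD_t).
\]
So $V(b_t)+dW_t$ is nonincreasing, and $\Psi(b_{t+1})\le C\cD_t\to0$. The convex functions $V$ and $\Psi$ vanish only at $b^*$. This proves (S2) and (S1) for the fees. The claims about $y_t$ follow from $d\,y_t=\ln(b_{t+1}/b_t)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

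In the non-atomic model, EIP-1559 tolerates a deep pool in separable markets, and it tolerates coupled resources when the pool is shallow. The combination reduces the critical step-size to order $M^{-1/2}$. In redundant markets, no stable posted-price rule repays bursts faster than EIP-1559 by more than a constant factor. Our positive results give a designer three options: slow the fees down, limit how long priced-out transactions remain available, or let a block's fees depend on its own load. The last option changes the incentives of users and builders, which we have not analyzed.

Several questions remain. Our constants are not calibrated, so the results do not decide whether a deployed step-size is safe. The bound on $d^*(M)$ is a worst case over pools, and a particular patience profile outside Theorem~\ref{thm:avalanche} may tolerate larger steps. We also leave open how often avalanches recur under random arrivals, and how they change when users time their transactions strategically.

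\begin{thebibliography}{99}

\bibitem{angeris}
G.~Angeris, T.~Diamandis, and C.~Moallemi.
Multidimensional blockchain fees are (essentially) optimal. arXiv:2402.08661, 2024.

\bibitem{babaioff}
M.~Babaioff and N.~Nisan.
On the welfare of EIP-1559 with patient bidders. arXiv:2502.20031, 2025.

\bibitem{beck}
A.~Beck and M.~Teboulle.
Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters}, 31(3):167--175, 2003.

\bibitem{beneliezer}
A.~Ben Eliezer and N.~Nisan.
Online block packing and multidimensional EIP-1559. arXiv:2507.12357, 2025.

\bibitem{amm}
V.~Buterin.
Make EIP 1559 more like an AMM curve. Ethereum Research forum, 2021.

\bibitem{eip}
V.~Buterin, E.~Conner, R.~Dudley, M.~Slipper, I.~Norden, and A.~Bakhta.
EIP-1559: Fee market change for ETH 1.0 chain, 2019.

\bibitem{dalkilic}
O.~Dalkilic, A.~Eryilmaz, and X.~Lin.
Randomized pricing for the optimal coordination of opportunistic agents. In \emph{Allerton Conference on Communication, Control, and Computing}, 2014.

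\bibitem{diamandis}
T.~Diamandis, A.~Evans, T.~Chitra, and G.~Angeris.
Dynamic pricing for non-fungible resources: Designing multidimensional blockchain fee markets. arXiv:2208.07919, 2022.

\bibitem{kiayias}
A.~Kiayias, E.~Koutsoupias, G.~Panagiotakos, and K.~Zioga.
One-dimensional vs.\ multi-dimensional pricing in blockchain protocols. arXiv:2506.13271, 2025.

\bibitem{source}
S.~Leonardos, B.~Monnot, D.~Reijsbergen, S.~Skoulakis, and G.~Piliouras.
Dynamical analysis of the EIP-1559 Ethereum fee market. arXiv:2102.10567, 2021.

\bibitem{despite}
S.~Leonardos, D.~Reijsbergen, B.~Monnot, and G.~Piliouras.
Optimality despite chaos in fee markets. arXiv:2212.07175, 2022.

\bibitem{liyorke}
T.-Y. Li and J.~A. Yorke.
Period three implies chaos. \emph{The American Mathematical Monthly}, 82(10):985--992, 1975.

\bibitem{nisan}
N.~Nisan.
Serial monopoly on blockchains. arXiv preprint, 2023.

\bibitem{penna}
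P.~Penna and M.~Schneider.
Serial monopoly on blockchains with quasi-patient users. arXiv:2405.17334, 2024.

\bibitem{rockafellar}
R.~T. Rockafellar.
Monotone operators and the proximal point algorithm. \emph{SIAM Journal on Control and Optimization}, 14(5):877--898, 1976.

\bibitem{roughgarden}
T.~Roughgarden.
Transaction fee mechanism design for the Ethereum blockchain: An economic analysis of EIP-1559. arXiv:2012.00854, 2020.

\bibitem{seron}
M.~M. Seron, J.~H. Braslavsky, and G.~C. Goodwin.
\emph{Fundamental Limitations in Filtering and Control}. Springer, 1997.

\bibitem{wen}
J.~T. Wen and M.~Arcak.
A unifying passivity framework for network flow control. \emph{IEEE Transactions on Automatic Control}, 49(2):162--174, 2004.

\bibitem{wu}
F.~Wu, M.~I. Silva, S.~Leonardos, and C.~Ventre.
More meters or more prices? One- vs.\ multi-dimensional fee mechanisms on Ethereum. arXiv:2610.33455, 2026.

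\bibitem{zhou}
Y.~Zhou, J.~Xiao, X.~Wang, R.~Cheng, and S.~Zhang.
On the (in)stability of adaptive fee mechanisms in multi-chain systems. arXiv:2610.23305, 2026.

\end{thebibliography}

\end{document}
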